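# The Price of Constraints and Stochasticity: Optimal $\tilde\Theta(n^2\epsilon^{-3})$ First-Order Complexity for Bilevel Optimization over Convex Bodies at a Fixed Goldstein Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many stochastic gradients are needed to come within distance $\delta$ of a $(\delta,\epsilon)$-Goldstein stationary point of a constrained bilevel problem. The upper-level variable ranges over an arbitrary convex body $X\subset\mathbb R^n$, and $\delta$ is a fixed small fraction of its diameter. On $X$, the lower level is strongly convex, has bounded gradients and has a Lipschitz solution map. Nothing is required of its solutions outside $X$. Both levels are accessed through gradients with bounded variance.

The worst-case complexity is $\tilde\Theta(n^2\epsilon^{-3})$ once $n$ exceeds a logarithmic threshold. Our algorithm queries only points of $X$ and uses no Hessians, multipliers or constraint qualification. Returning a stationary point itself, rather than a nearby point, costs an additional $\tilde O(\epsilon^{-2})$ gradients, with a constant depending on $X$. The lower bound holds for all randomized algorithms, already with Lipschitz gradients, linear constraints and a scalar lower-level variable. It remains quadratic in $n$ at constant accuracy.

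## 1 Introduction

Many learning and design problems have the bilevel form
$$\min_{x\in X}F(x):=f(x,y^*(x)),\qquad y^*(x)=\operatorname*{arg\,min}_{y\in\mathcal Y(x)}g(x,y).\tag{1}$$
Constraints cause two difficulties. They make $F$ nonsmooth. When they couple $x$ and $y$, they can also make the lower level infeasible just outside $X$, so that an algorithm has no room to perturb its iterates. Noise adds a third difficulty, because $y^*(x)$ is then known only to statistical accuracy.

Phan and Wang [1] posed the problem of solving (1) from stochastic gradients alone, with linear lower-level constraints and a convex set $X$. Treating the Goldstein radius $\delta$ as fixed, they state a dimension-free rate $\tilde O(\delta^{-1}\epsilon^{-5})$. They ask whether the exponent can be lowered to $4$, and whether the constraint qualification and the linearity of the constraints can be relaxed.

We find the optimal rate for compact $X$ in this fixed-radius regime. Our contributions are as follows.

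- **An upper bound on every convex body (Theorem 5.1).** For fixed $\delta$, diameter and regularity constants, $\tilde O(n^2\epsilon^{-3})$ stochastic gradients suffice to come within $\delta$ of a stationary point. The exponent $3$ is that of single-level stochastic optimization. The bound does not depend on the shape of $X$, the lower-level dimension or the number of constraints. The sets $\mathcal Y(x)$ may be any closed convex sets, provided $y^*$ is Lipschitz on $X$.

- **A matching lower bound (Theorem 6.1).** Let $\delta$ and $\epsilon$ be below absolute constants, and let $n$ be at least logarithmic in the other parameters. On a suitable polytope, every randomized algorithm needs $\tilde\Omega(n^2\epsilon^{-3})$ gradients. The instances satisfy the assumptions of [1], so that class admits no dimension-free rate. Their lower level is feasible only on a thin neighborhood of $X$.

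Both bounds come from convex geometry. The algorithm needs a Gaussian perturbation that fits inside $X$ and still probes every feasible direction. A recent theorem of Bizeul and Klartag [16] supplies one. The lower bound uses sparse recovery to build coordinates on a polytope that almost all have size $\tilde O(1/n)$ at every point. Linear coordinates only achieve $\tilde O(1/\sqrt n)$.

## 2 Related Work

**Penalty methods.** For smooth problems with an unconstrained lower level, the optimal dimension-free stochastic first-order rate is $\epsilon^{-6}$ [5, 6]. Kwon, Kwon and Lyu [7] proved an earlier lower bound, for a restricted oracle, by confining information to a thin region around $y^*(x)$. Our construction shares that idea.

**Bilevel optimization with constraints.** With exact gradients, Kornowski et al. [2] obtain $\tilde O(n\delta^{-1}\epsilon^{-3})$ by smoothing approximate values of $F$. They obtain $\tilde O(\delta^{-1}\epsilon^{-4})$ given exact multipliers. Our method follows their first approach.

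Khanduri et al. [3] need $\tilde O(\delta^{-1}\epsilon^{-4})$ iterations, using Hessians and exact identification of the active set. Cui, Shanbhag and Yousefian [4] allow a stochastic lower level. For a fixed smoothing radius they use $O(n^6\epsilon^{-6})$ lower-level samples to reach residual $\epsilon$, and they assume regularity on an enlargement of $X$. Other recent guarantees concern barrier surrogates [8] or lifted KKT conditions [9].

The analysis in [1] uses geometric convergence of a stochastic inner loop, and a variance bound that does not grow with the penalty weights. Neither follows from bounded variance. We do not use its results.

**Nonsmooth and nonconvex optimization.** The optimal single-level rate is $\delta^{-1}\epsilon^{-3}$ [10, 11], and constrained single-level problems are studied in [12]. Our outer loop adapts the online-to-nonconvex conversion of [10]. With two function values per sample, linear dependence on dimension suffices [13]. With independently noisy values, quadratic dependence already arises in convex problems [14]. Theorem 6.1 shows that it persists here although the oracle returns full gradients.

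## 3 Problem Formulation

Throughout, $n\ge2$ and $X\subset\mathbb R^n$ is a convex body (compact, convex, with nonempty interior) of diameter at most $D$. For $x\in X$, the set $\mathcal Y(x)\subset\mathbb R^m$ is nonempty, closed and convex. The linearly constrained case is
$$\mathcal Y(x)=\{y:\mathbf Ax-\mathbf By-\mathbf b\le0\}.$$
These sets are known. We count the expected number of stochastic first-order oracle (SFO) calls. Operations on the known sets, such as projections $\Pi$, are not counted.

We write $h_U(v)=\max_{u\in U}\langle v,u\rangle$. The letter $\gamma$ denotes a standard Gaussian vector in $\mathbb R^n$, and $C$ denotes an absolute constant.

### 3.1 Assumptions

**Assumption 3.1 (Objectives).** The function $f$ is continuously differentiable and $L_f$-Lipschitz. The function $g$ is differentiable. For $x\in X$, the function $g(x,\cdot)$ is $\mu_g$-strongly convex, and $\|\nabla g(x,y)\|\le L_g$ for $y\in\mathcal Y(x)$.

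**Assumption 3.2 (Solution map).** The map $y^*$ is $L_y$-Lipschitz on $X$.

**Assumption 3.3 (Oracles).** Each call returns an unbiased estimate of $\nabla f$ or $\nabla g$, using fresh randomness. The mean squared errors are at most $\sigma_f^2$ and $\sigma_g^2$, respectively.

Thus $F$ is $L$-Lipschitz on $X$ with $L=L_f(1+L_y)$. We are given $x_0\in X$ and a bound $\Delta\ge F(x_0)-\min_XF$. The value $\Delta=LD$ is always valid.

Phan and Wang additionally assume Lipschitz gradients, linear constraints with bounded matrices, and the linear independence constraint qualification (LICQ). Our upper bound needs none of these, and our hard instances satisfy all of them. We impose their bound on $\nabla g$ only at feasible points, since a strongly convex function cannot have a bounded gradient on all of $\mathbb R^m$.

### 3.2 Goldstein Stationarity

The assumptions define $F$ only on $X$, so we take the subdifferential there.

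**Definition 3.1.** For $x\in X$, let $\partial_\delta F(x)$ be the closed convex hull of the gradients $\nabla F(z)$ at differentiability points $z\in\operatorname{int}X$ with $\|z-x\|\le\delta$. With $\mathcal N_X$ the normal cone, put
$$\operatorname{res}_\delta(x)=\operatorname{dist}\big(0,\partial_\delta F(x)+\mathcal N_X(x)\big),\qquad \overline{\operatorname{res}}_\delta(x)=\inf_{x'\in X,\ \|x'-x\|\le\delta}\operatorname{res}_\delta(x').$$

A point is $(\delta,\epsilon)$-Goldstein stationary if $\operatorname{res}_\delta(x)\le\epsilon$. The weaker measure $\overline{\operatorname{res}}_\delta$ does not require identifying the correct face of a possibly very thin set. We prove upper bounds for both measures, and the lower bound for the weaker one.

## 4 Error Analysis for the Stochastic Hypergradient

We first choose a smoothing of $F$ (Lemma 4.1). We then estimate values of $F$ at logarithmic cost (Lemma 4.2) and combine the two (Lemma 4.3). Full proofs are in the Appendix.

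### 4.1 Smoothing Inside a Convex Body

Let $c_X$ and $\Sigma$ be the mean and covariance of the uniform distribution on $X$. Set $X_{\rm iso}=\Sigma^{-1/2}(X-c_X)$, and let $\|\cdot\|_{\rm iso}$ be its Minkowski functional. The body $X_{\rm iso}$ contains the unit ball, and
$$\mathbb E\|\gamma\|_{\rm iso}\le C_1\log n,\qquad \mathbb E\,h_{X_{\rm iso}}(\gamma)\le C_1n\log^2n\tag{2}$$
for an absolute constant $C_1\ge1$. See [16, (10), (11) and Corollary 1.7]. The second inequality is due to E. Milman [17]. No symmetry is required.

For $\delta\le D$ and a parameter $\Lambda\ge2C_1\log n$, define
$$\alpha=\frac{\delta}{4D},\qquad r=\frac\delta4,\qquad S=\frac\alpha\Lambda\Sigma^{1/2},\qquad z(w,\gamma)=(1-\alpha)w+\alpha c_X+S\gamma .$$
Shrinking a body in isotropic position to make room for perturbations goes back to [15]. With $\bar F=F\circ\Pi_X$, let
$$\Phi(w)=\mathbb E\,\bar F(z(w,\gamma)),\qquad G(w)=\mathbb E\,\nabla\bar F(z(w,\gamma)),$$
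so that $\nabla\Phi=(1-\alpha)G$. Finally, let
$$\Omega=\Lambda X_{\rm iso},\qquad U(x)=\{u:x+u\in X,\ \|u\|\le r\},\qquad W=C_1\frac\Lambda\alpha\,n\log^2n .$$

**Lemma 4.1 (Feasible smoothing).** Let $x,w\in X$ and $Q=S^{-1}U(x)$.

1. We have $\pi_0:=\mathbb P(\gamma\notin\Omega)\le e^{-\Lambda^2/8}$. If $\gamma\in\Omega$, then $z(w,\gamma)\in X$ and $\|z(w,\gamma)-w\|\le r$.
2. We have $\mathbb E\,h_Q(\gamma)\le W$, and $\|q\|\le3W$ for all $q\in Q$.
3. For $u\in U(x)$ and $t\ge0$,
$$\Phi(w+tu)\le\Phi(w)+t(1-\alpha)\langle G(w),u\rangle+\tfrac32LrWt^2.$$

### 4.2 Stochastic Implementation

We use randomized multilevel Monte Carlo on top of stochastic gradient descent, as in [18, 19]. Since values of $f$ are unavailable, each increment of $f$ is estimated by a random line integral.

> **Algorithm 1: Stochastic hypergradient oracle**
>
> **Input:** anchor $x\in X$, point $w\in x+U(x)$, depth $J$.
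>
> 1. Draw $\gamma$. If $\gamma\notin\Omega$, return $(0,\gamma)$. Otherwise set $z=z(w,\gamma)$.
> 2. Draw $j\in\{0,\dots,J\}$ with probability $2^{-j-1}$. With the remaining probability return $(0,\gamma)$.
> 3. From $y_1=\Pi_{\mathcal Y(z)}0$, run $y_{t+1}=\Pi_{\mathcal Y(z)}\big(y_t-\frac1{\mu_gt}\nabla_y\tilde g(z,y_t)\big)$ up to $y_{2^j}$.
> 4. Put $p_{-1}=(x,\Pi_{\mathcal Y(x)}0)$ and $p_i=(z,y_{2^i})$ for $0\le i\le j$.
> 5. Draw $p$ uniformly from the segment $[p_{j-1},p_j]$. Set $Y=2^{j+1}\langle\nabla\tilde f(p),p_j-p_{j-1}\rangle$ and return $(Y,\gamma)$.

### 4.3 Bias and Variance

Define $\bar f(x)=f(p_{-1})$ and
$$a_g=\frac{2\sqrt{L_g^2+\sigma_g^2}}{\mu_g},\qquad B^2=(L_f^2+\sigma_f^2)\big(a_g+(1+L_y)\delta\big)^2,\qquad V=12(J+1)B^2.$$

**Lemma 4.2 (Value estimate).** Algorithm 1 makes at most $J+1$ SFO calls in expectation, and $\mathbb E[Y^2\mid\gamma]\le V$. For $\gamma\in\Omega$,
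$$\big|\mathbb E[Y\mid\gamma]-(F(z)-\bar f(x))\big|\le B2^{-J/2}.$$

**Lemma 4.3 (Hypergradient bias).** We have
$$\|\mathbb E[Y\gamma]-SG(w)\|\le\beta:=B\big(2^{-J/2}+\pi_0^{1/4}\big).$$

*Proof sketch.* The levels telescope, and each contributes $O(B^2)$ to the second moment. Gaussian integration by parts then converts values into gradients. ∎

Thus $YS^{-1}\gamma$ estimates $G(w)$. Its Euclidean variance is arbitrarily large when $X$ is thin. The outer loop therefore measures errors only against feasible directions.

## 5 Stochastic Bilevel Algorithm and Convergence Analysis

> **Algorithm 2: Perturbed-leader method**
>
> **Input:** $x_0\in X$, number of blocks $K$, block length $M$.
>
> For $k=1,\dots,K$:
>
> 1. Set $U_k=U(x_{k-1})$, $w_0=x_{k-1}$ and $\theta_0=0$.
> 2. For $t=1,\dots,M$:
>    - draw a fresh Gaussian $\gamma_t'$, and let $u_t$ maximize $\langle\theta_{t-1}+\sqrt{VM}\,\gamma'_t,\,S^{-1}u\rangle$ over $u\in U_k$;
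>    - obtain $(Y_t,\gamma_t)$ from Algorithm 1 with anchor $x_{k-1}$ and point $w_{t-1}$;
>    - set $w_t=w_{t-1}+u_t/M$ and $\theta_t=\theta_{t-1}-Y_t\gamma_t$.
> 3. Set $x_k=w_M$.
>
> **Output:** $x_{\rm out}=x_{k-1}$ for $k$ uniform in $\{1,\dots,K\}$.

Since $U_k$ is convex and contains $0$, every $w_t$ lies in $x_{k-1}+U_k$.

### 5.1 Convergence to Goldstein Stationarity

The next lemma adapts the Gaussian-smoothing analysis of the perturbed leader [20]. It allows $Y_t$ to depend on $\gamma_t$ and to have only two moments.

**Lemma 5.1 (Regret in terms of Gaussian width).** Let $Q$ be compact and convex with $\mathbb E\,h_Q(\gamma)\le W$. Suppose that $\gamma_t$ is standard Gaussian and independent of the past $\mathcal F_{t-1}$, and that $\mathbb E[Y_t^2\mid\mathcal F_{t-1},\gamma_t]\le V$. With $\theta_t,\gamma_t'$ as in Algorithm 2, let $q_t$ maximize $\langle\theta_{t-1}+\sqrt{VM}\gamma_t',q\rangle$ over $Q$. Put $m_t=\mathbb E[Y_t\gamma_t\mid\mathcal F_{t-1}]$. Then
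$$\mathbb E\Big[\sum_{t=1}^M\langle m_t,q_t\rangle+h_Q\Big(-\sum_{t=1}^Mm_t\Big)\Big]\le CW\sqrt{VM}\log(2M).$$

**Theorem 5.1 (Upper bound).** Suppose Assumptions 3.1–3.3 hold, $0<\delta\le D$ and $0<\epsilon\le L$.

(a) With suitable parameters, Algorithm 2 achieves $\mathbb E\,\overline{\operatorname{res}}_\delta(x_{\rm out})\le\epsilon$. Its expected number of SFO calls is
$$\tilde O\!\left(n^2\cdot\frac{D^2}{\delta^2}\cdot\frac{(\Delta+L\delta)B^2}{\delta^3\epsilon^3}\right).$$
All calls have their upper-level argument in $X$. The hidden factor is polylogarithmic in $nDB/(\delta^2\epsilon)$.

(b) A final rounding step, using $\tilde O\big((D/\delta)^2B^2\operatorname{tr}(\Sigma^{-1})\,\epsilon^{-2}\big)$ further calls in expectation, returns $x^+\in X$ with $\mathbb E\operatorname{res}_\delta(x^+)\le\epsilon$. In this case the logarithms in both bounds also involve $D^2\operatorname{tr}(\Sigma^{-1})$.

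*Proof sketch.* By Lemma 5.1, each block decreases $\Phi$ almost as much as the best feasible step against its average gradient would predict. The loss is $\tilde O(WB/\sqrt M)$, where $W=\tilde O(nD/\delta)$. Choosing $M$ to make this $O(\delta\epsilon)$ and telescoping gives the result. ∎

## 6 A Matching Lower Bound

**Theorem 6.1 (Lower bound).** There are absolute constants $\chi_0,C_0,c_0>0$ with the following property. Let
$$0<\delta\le1/\chi_0,\qquad 0<\epsilon\le c_0,\qquad\sigma_g\ge1,\qquad n\ge C_0\mathcal L,\quad\text{where }\mathcal L=\log\frac{n\sigma_g}{\delta\epsilon}.$$
There is a polytope $X\subset\mathbb R^n$ of diameter at most $\chi_0\delta$, and a finite family of instances on $X$ satisfying Assumptions 3.1–3.3, such that:

- $m=1$, $f(x,y)=y$, $\sigma_f=0$, $L_f=L_y=1$, $\mu_g=2/3$ and $L_g=6$;
- $\nabla g$ is $4$-Lipschitz, the constraints are linear with $\|\mathbf A\|,\|\mathbf B\|\le1$, and LICQ holds on $X$;
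- any randomized algorithm whose output satisfies $\mathbb E\,\overline{\operatorname{res}}_\delta(x_{\rm out})\le\epsilon$ on every instance makes, on some instance, an expected number of SFO calls at least
$$\frac{c_0\,n^2\sigma_g^2}{\delta^2\epsilon^3\mathcal L^2}.$$

The algorithm may query anywhere in $\mathbb R^{n+1}$. The bound also holds if $\partial_\delta F(x)$ is formed from the Clarke subdifferentials at all points within $\delta$ of $x$ that are interior to the domain of $F$, including those outside $X$.

Applying Theorem 5.1(a) with $D=\chi\delta$ and $\Delta=LD$ gives the matching upper bound.

**Corollary 6.1 (Optimal complexity).** Fix $\chi\ge\chi_0$. Consider all instances with $\operatorname{diam}X\le\chi\delta$, with $L_f,L_y,\sigma_f\le1$, $\mu_g\ge2/3$ and $L_g\le6$. In the parameter range of Theorem 6.1, the minimax SFO complexity of achieving $\mathbb E\,\overline{\operatorname{res}}_\delta\le\epsilon$ is
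$$\tilde\Theta\big(n^2\sigma_g^2\,\delta^{-2}\epsilon^{-3}\big),$$
with constants depending only on $\chi$. The same holds for the subclass with Lipschitz gradients, linear constraints and LICQ.

The construction has three ingredients.

### 6.1 Sparse Coordinates on a Polytope

**Lemma 6.1.** For each $\eta_0\in(0,1/4]$ there is $c_1\in(0,1/4]$ such that the following holds whenever $\mathcal M\ge n$ and $d=\lfloor c_1n/\log\mathcal M\rfloor\ge2$. Put $\tau=5/d$. There are unit vectors $a_1,\dots,a_{\mathcal M}$ spanning $\mathbb R^n$, forming the columns of a matrix $A$, and functions $\ell_i$ on $Z=\{A\mu:\|\mu\|_1\le2\}$ such that:

1. each $\ell_i$ is piecewise affine and $2$-Lipschitz, with $\ell_i(0)=0$;
2. $|\ell_i(z+Aw)-\ell_i(z)-w_i|\le2\eta_0\|w\|_1$ whenever $z,z+Aw\in Z$;
3. at each $z\in Z$, fewer than $d$ indices have $|\ell_i(z)|>\tau$.

The functions $\ell_i$ are the coordinates of a debiased Lasso estimator, in the spirit of [23].

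### 6.2 A Long Chain in a Simplex

The usual zero-chains occupy a region whose diameter grows with their length. We need $\Theta(1/\epsilon)$ links in a set of diameter $O(\delta)$, with no stationary point before the last link.

Index coordinates by $0,\dots,T$, and treat coordinates outside this range as zero. Let
$$\mathcal S=\Big\{\mu\ge0:\sum_j\mu_j\le1\Big\},\qquad\mathcal D=\{\lambda:\operatorname{dist}_\infty(\lambda,\mathcal S)<\eta\}.$$

**Lemma 6.2.** There are absolute constants $c,C_2>0$ such that, with $\eta=c^3$ and any $T\ge2$, there is a directionally differentiable function $\phi=\sum_{j=0}^T\psi_j$ on $\mathcal D$ with $\phi(0)=0$ and the following properties.

1. The functions $\phi$ and $\psi_j$ are $C_2T$-Lipschitz in $\|\cdot\|_\infty$, and $\psi_j$ depends only on $\lambda_0,\dots,\lambda_j$.
2. If $j\ge1$ and $\lambda_{j-2},\lambda_{j-1},\lambda_j\le1/3$, then $\psi_j(\lambda)=0$. At most ten of the $\psi_j$ are nonzero at any point.
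3. If $|\lambda_j|\le\eta$, then $|\psi_j(\lambda)|\le C_2|\lambda_j|$.
4. For each $\mu\in\mathcal S$ with $\mu_T\le1/2$, there is $p\in\mathcal S$ such that
$$\phi'(\lambda;w)\le-c^4\quad\text{whenever}\quad\|\lambda-\mu\|_\infty<\eta\ \text{ and }\ \|w-(p-\mu)\|_\infty\le\eta.$$

The function has a valley that descends along the edges $e_0e_1,e_1e_2,\dots$, enclosed by a ridge that descends in the opposite direction. Such counterflows appear in lower bounds for fixed points and local search [24, 25].

### 6.3 Hiding the Chain in a Smooth Lower Level

**Lemma 6.3.** For every $\kappa$-Lipschitz $H:\mathbb R^n\to\mathbb R$ there is $E:\mathbb R^{n+1}\to\mathbb R$ with $4\kappa$-Lipschitz gradient such that, for all $x$ and $t$,
$$E(x,0)=0,\qquad\partial_tE(x,0)=H(x),\qquad\|\nabla E(x,t)\|\le4|H(x)|.$$

The last bound controls the *gradient* of $E$ by the *value* of $H$. This is why gradients of $g$ reveal so little.

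*Proof sketch of Theorem 6.1.* We run the chain through $T=\Theta(1/\epsilon)$ secret vertices of the polytope. At any query, the undiscovered vertices change $F$ by only $O(\epsilon\delta\tau)$ with high probability. By Lemma 6.3, they change $\nabla g$ by the same order. Following the rare-revelation idea of [26], the oracle can disclose them with probability only $O((\epsilon\delta\tau/\sigma_g)^2)$ per call. Finally, $\tau=\tilde O(1/n)$. ∎

## 7 Conclusion and Future Work

At a fixed Goldstein radius, approaching a stationary point of a constrained stochastic bilevel problem over a convex body costs $\tilde\Theta(n^2\epsilon^{-3})$ gradients in the worst case. Lipschitz gradients, linear constraints and LICQ do not change this rate.

Three limitations remain. First, the bounds do not match when $D/\delta$ grows, and unbounded sets $X$ are not covered. Second, the hard lower level is infeasible away from $X$ and has no Lipschitz Hessian. Stronger regularity, or mean-square smooth oracles, may allow better rates. Third, we count oracle calls only, while the algorithm also uses projections, linear optimization and the first two moments of $X$.

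## A Appendix

### A.1 Proof of Lemma 4.1

(1) The functional $\|\cdot\|_{\rm iso}$ is $1$-Lipschitz, and its Gaussian mean is at most $\Lambda/2$ by (2). Gaussian concentration gives the bound on $\pi_0$. For $\gamma\in\Omega$, the point $\xi=c_X+\Sigma^{1/2}\gamma/\Lambda$ lies in $X$. Hence $z=(1-\alpha)w+\alpha\xi$ lies in $X$, within $\alpha D=r$ of $w$.

(2) The set $Q$ lies in a translate of $(\Lambda/\alpha)X_{\rm iso}$, and Gaussian width is translation invariant. So (2) gives the first claim. Since $0\in Q$, each $q\in Q$ satisfies $\|q\|/\sqrt{2\pi}=\mathbb E\langle q,\gamma\rangle_+\le W$.

(3) The $L^1$ distance between the densities of $N(0,I)$ and $N(v,I)$ is at most $\|v\|$. Therefore
$$\|G(w+tu)-G(w)\|\le Lt\|S^{-1}u\|\le3LWt.$$
Integrate along the segment and use $\|u\|\le r$. ∎

### A.2 Proof of Lemma 4.2

Level $j$ uses $2^j$ calls and has probability $2^{-j-1}$, which gives the cost.

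For $y\in\mathcal Y(z)$, strong convexity and optimality give $\mu_g\|y-y^*(z)\|^2\le\langle\nabla_yg(z,y),y-y^*(z)\rangle$. So every feasible point is within $a_g/2$ of the solution. Consequently
$$\|p_0-p_{-1}\|\le a_g+(1+L_y)\delta,\qquad|F(x)-\bar f(x)|\le L_fa_g.$$

By [21, Lemma 1], projected SGD with steps $1/(\mu_gt)$ and gradient second moments at most $L_g^2+\sigma_g^2$ satisfies $\mathbb E\|y_t-y^*(z)\|^2\le a_g^2/t$. Thus $\mathbb E\|p_j-p_{j-1}\|^2\le6a_g^22^{-j}$ for $j\ge1$, and
$$\mathbb E[Y^2\mid\gamma]\le(L_f^2+\sigma_f^2)\sum_{j=0}^J2^{j+1}\,\mathbb E\|p_j-p_{j-1}\|^2\le V.$$

For $\gamma\in\Omega$, the fundamental theorem of calculus gives
$$\mathbb E[Y\mid\gamma]=\sum_{j=0}^J\mathbb E[f(p_j)-f(p_{j-1})]=\mathbb Ef(p_J)-\bar f(x).$$
Finally, $|\mathbb Ef(p_J)-F(z)|\le L_fa_g2^{-J/2}$. ∎

### A.3 Proof of Lemma 4.3

Gaussian integration by parts gives $\mathbb E[(\bar F(z)-\bar f(x))\gamma]=SG(w)$. The error is therefore $\mathbb E[e(\gamma)\gamma]$, where $e(\gamma)=\mathbb E[Y\mid\gamma]-\bar F(z)+\bar f(x)$. Its norm is at most $(\mathbb Ee^2)^{1/2}$.

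On $\Omega$, Lemma 4.2 gives $|e|\le B2^{-J/2}$. Off $\Omega$,
$$|e|\le L(\delta/2+\|S\gamma\|)+L_fa_g.$$
Since $\|S\|_F\le\alpha D=\delta/4$, the right side has $L^4$ norm at most $L\delta+L_fa_g\le B$. Hölder's inequality bounds the $L^2$ norm of $e\mathbf 1_{\Omega^c}$ by $B\pi_0^{1/4}$. ∎

### A.4 Proof of Lemma 5.1

Put $\omega=\sqrt{VM}$ and $\Psi(\theta)=\mathbb E\,h_Q(\theta+\omega\gamma)$. This function is smooth and convex, and
$$\Psi\ge h_Q,\qquad\Psi(0)\le\omega W,\qquad\mathbb E[q_t\mid\mathcal F_{t-1}]=\nabla\Psi(\theta_{t-1}).$$
Let $\mathcal B_\theta(v)=\Psi(\theta+v)-\Psi(\theta)-\langle\nabla\Psi(\theta),v\rangle$. It is convex and nonnegative, and it vanishes at $v=0$.

**One step.** The function $P_\gamma(b)=\mathcal B_\theta(b\gamma)+\mathcal B_\theta(-b\gamma)$ is nondecreasing in $b\ge0$. For deterministic $b$, subadditivity of $h_Q$ gives
$$\mathbb EP_\gamma(b)=2\,\mathbb E\big[h_Q(\theta+\sqrt{\omega^2+b^2}\,\gamma)-h_Q(\theta+\omega\gamma)\big]\le W\min\{b^2/\omega,\,2b\}.$$

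Suppose $\mathbb E[Y^2\mid\gamma]\le4V$, and set $b_i=2^{i+1}\sqrt V$. Then $\mathbb P(|Y|>b_i\mid\gamma)\le4^{-i}$, and
$$\mathcal B_\theta(Y\gamma)\le P_\gamma(b_0)+\sum_{i\ge0}P_\gamma(b_{i+1})\mathbf 1\{|Y|>b_i\}.$$
Taking expectations,
$$\mathbb E\,\mathcal B_\theta(Y\gamma)\le CW\sqrt{V/M}\sum_{i\ge0}\min\{1,2^{-i}\sqrt M\}\le C'W\sqrt{V/M}\log(2M)=:\mathcal E.\tag{3}$$

**Summation.** Telescoping $\Psi(\theta_t)$ and applying (3) conditionally gives
$$\mathbb E\,h_Q(\theta_M)+\sum_t\mathbb E\langle m_t,q_t\rangle\le\omega W+M\mathcal E.$$

Next let $\nu_t=\sum_{i\le t}(Y_i\gamma_i-m_i)$. Conditionally on the past, convexity and Jensen's inequality give
$$\mathbb E\,\mathcal B_{\nu_{t-1}}(Y_t\gamma_t-m_t)\le\tfrac12\mathbb E\,\mathcal B_{\nu_{t-1}}(2Y_t\gamma_t)+\tfrac12\mathbb E\,\mathcal B_{\nu_{t-1}}(-2Y_t\gamma_t)\le\mathcal E.$$
Since $\nu_t$ is a martingale, telescoping $\Psi(\nu_t)$ gives $\mathbb E\,h_Q(\nu_M)\le\omega W+M\mathcal E$. The lemma follows from $-\sum_tm_t=\theta_M+\nu_M$ and subadditivity. ∎

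### A.5 Proof of Theorem 5.1

**One block.** In block $k$, put $\bar G_k=\frac1M\sum_tG(w_{t-1})$. Apply Lemma 5.1 with $Q=S^{-1}U_k$ and $q_t=S^{-1}u_t$. By Lemmas 4.1(2) and 4.3, every $u\in U_k$ satisfies
$$|\langle m_t,S^{-1}u\rangle-\langle G(w_{t-1}),u\rangle|\le3W\beta.$$
Sum Lemma 4.1(3) over the block and use $Lr\le\sqrt V$. This gives
$$\mathbb E[\Phi(x_k)-\Phi(x_{k-1})]\le-(1-\alpha)\,\mathbb E\,h_{U_k}(-\bar G_k)+CW\big(\sqrt{V/M}\log(2M)+\beta\big).$$

**A Goldstein subgradient.** Let
$$v_k=\frac1M\sum_t\mathbb E_\gamma\big[\nabla F(z(w_{t-1},\gamma))\,\big|\,\gamma\in\Omega\big].$$
The points involved lie within $\delta/2$ of $x_{k-1}$. Almost surely they are differentiability points in $\operatorname{int}X$. Hence $v_k\in\partial_{\delta/2}F(x_{k-1})$, and $\|v_k-\bar G_k\|\le2L\pi_0$.

We have $\Phi(x_0)\le F(x_0)+L\delta$ and $\Phi\ge\min_XF$. Summing over blocks, with $k$ uniform,
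$$\frac{\mathbb E\,h_{U_k}(-v_k)}r\le C\left[\frac{\Delta+L\delta}{\delta K}+\frac W\delta\Big(\sqrt{V/M}\log(2M)+\beta\Big)+L\pi_0\right].\tag{4}$$

Choose $\Lambda$ and $J$ to be large constant multiples of $\log(2nDB/(\delta^2\epsilon))$. Then take
$$K=\Theta\Big(\frac{\Delta+L\delta}{\delta\epsilon}\Big),\qquad M=\tilde\Theta\Big(\frac{W^2V}{\delta^2\epsilon^2}\Big),$$
large enough that (4) is at most $\epsilon/2$. The expected cost is at most $KM(J+1)$, as claimed.

**From the gap to the normal cone.** For any vector $\hat v$, let $u^+$ minimize $\langle\hat v,u\rangle$ over $U_k$, and put $x^+=x_{k-1}+u^+$. The ball defining $U_k$ is centered at a point of $X$, so the normal cones add. Thus $-\hat v=\nu+bu^+$, where $\nu\in\mathcal N_X(x^+)$, $b\ge0$, and $b=0$ unless $\|u^+\|=r$.

Since $\langle\nu,u^+\rangle\ge0$, we obtain $h_{U_k}(-\hat v)\ge br^2=r\|\hat v+\nu\|$. Also $v_k\in\partial_\delta F(x^+)$. Therefore
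$$\operatorname{res}_\delta(x^+)\le h_{U_k}(-v_k)/r+2\|\hat v-v_k\|.\tag{5}$$
Taking $\hat v=v_k$ proves (a).

For (b), call Algorithm 1 a further $N'$ times, at points drawn uniformly from $w_0,\dots,w_{M-1}$ in the selected block. Let $\hat v$ be the average of the vectors $YS^{-1}\gamma$. Then
$$\mathbb E\|\hat v-v_k\|\le\|S^{-1}\|_F\big(\sqrt{V/N'}+\beta\big)+2L\pi_0,\qquad\|S^{-1}\|_F^2=(\Lambda/\alpha)^2\operatorname{tr}\Sigma^{-1}.$$
Increase $\Lambda$ and $J$ from the outset by a multiple of $\log(2+D^2\operatorname{tr}\Sigma^{-1})$, and take $N'=\lceil CV\|S^{-1}\|_F^2/\epsilon^2\rceil$. The error is then at most $\epsilon/4$, and (5) proves (b). ∎

### A.6 Proof of Lemma 6.1

For small $c_1$, a normalized random sign matrix satisfies the restricted isometry property
$$\|A_I^\top A_I-\mathrm{Id}\|\le\eta_0\qquad\text{for all }|I|\le2d\tag{6}$$
with positive probability [22]. Applying this with $\eta_0/2$ and perturbing slightly, we may also assume that the unit columns span $\mathbb R^n$.

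For $z\in Z$, let $\xi=\xi(z)$ be the projection of $z$ onto $\{\xi:\|A^\top\xi\|_\infty\le\tau\}$. Let $I=\{i:|\langle a_i,\xi\rangle|=\tau\}$. The constraint set contains $0$, so $\|\xi\|^2\le\langle z,\xi\rangle\le2\tau$. If $|I|\ge d$, then (6) gives $d\tau^2\le2\|\xi\|^2\le4\tau$, contradicting $d\tau=5$. Hence $|I|<d$.

The optimality conditions give $z-\xi=A\hat\mu$ for a unique $\hat\mu=\hat\mu(z)$ supported on $I$. By (6) and continuity of $\xi$, the map $\hat\mu$ is continuous. Define
$$\ell_i(z)=\hat\mu_i(z)+\langle a_i,\xi(z)\rangle.$$
Then $\ell_i(0)=0$. Also $|\ell_i(z)|\le\tau$ for $i\notin I$, which proves (3).

Write $G_I=A_I^\top A_I$. For some sign vector $\varsigma$ we have $\hat\mu_I=G_I^{-1}(A_I^\top z-\tau\varsigma)$. So $\ell_i$ is a continuous selection of finitely many affine functions, with gradients
$$v=A_IG_I^{-1}e_i\quad(i\in I),\qquad v=a_i-A_IG_I^{-1}A_I^\top a_i\quad(i\notin I).$$
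In both cases $\|v\|\le2$. For $k\in I$ we have $\langle v,a_k\rangle=\mathbf 1\{i=k\}$ exactly. For $k\notin I$, (6) gives $\|A_I^\top a_k\|\le\eta_0$ and $\|G_I^{-1}\|\le2$, so
$$|\langle v,a_k\rangle-\mathbf 1\{i=k\}|\le\max\{2\eta_0,\ \eta_0+2\eta_0^2\}=2\eta_0.$$
Integrating along segments in $Z$ proves (1) and (2). ∎

### A.7 Proof of Lemma 6.2

In this proof, constants in $O(\cdot)$ are independent of $c$ and $T$. We take $c$ sufficiently small.

**Construction.** Call the following affine functions *pieces*:
$$s_k=\lambda_k+\lambda_{k+1}\quad(0\le k<T),\qquad\lambda_k+c^2\quad(0\le k\le T).$$
Let $R(\lambda)$ be $1$ minus the largest piece. The *tube* is $\{\lambda\in\mathcal D:R(\lambda)<7c\}$.

In the tube, call $k$ *leading* if it maximizes $s_k$. Then $s_k\ge1-8c$, and all coordinates other than $k$ and $k+1$ are $O(c)$. For leading $k$, set
$$P(\lambda)=\lambda_k-\lambda_{k+2},\qquad Q(\lambda)=\lambda_{k+1}-\lambda_{k-1},\qquad u=\frac Q{P+Q},\qquad\Theta(\lambda)=k+u.$$
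Here $P+Q=1+O(c)$. Maximality of $s_k$ gives $P,Q\ge0$, except that at the ends of the index range we only have $P,Q\ge-\eta$. Thus
$$u\in[-2\eta,1+2\eta],\qquad\lambda_k=1-u+O(c),\qquad\lambda_{k+1}=u+O(c).$$

Two leading indices must be adjacent. If $k-1$ and $k$ both lead, both formulas give $\Theta=k$. So $\Theta$ is well defined, piecewise smooth and locally $O(1)$-Lipschitz in $\|\cdot\|_\infty$.

Let $\omega_1$ and $\omega_2$ be $2-R/c$ and $5-R/c$, respectively, clipped to $[0,1]$. Define
$$\phi(\lambda)=-c^3\lambda_0+(\Theta-\tfrac14)_+\,\omega_2-4(\Theta+1)\,\omega_1,\tag{7}$$
with the last two terms taken to be zero outside the tube.

Let $\lambda^{[j]}$ be $\lambda$ with the coordinates after $j$ set to zero, so that $\lambda^{[-1]}=0$. These points lie in $\mathcal D$. Put $\psi_j(\lambda)=\phi(\lambda^{[j]})-\phi(\lambda^{[j-1]})$. Property (1) follows because $\mathcal D$ is convex and $|\Theta|\le T+1$.

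**Property (2).** Under the hypothesis, the pieces involving coordinate $j$ are at most $2/3$ at both truncations. So the two truncations have the same value of $\min\{R,7c\}$. If they lie in the tube, a leading index is at most $j-3$, and they have the same $\Theta$. Hence $\psi_j=0$. At most three coordinates exceed $1/3$, which gives the count of ten.

**Property (3).** On the segment between the two truncations, $s_{j-1}$ is dominated by the piece $\lambda_{j-1}+c^2$. The other pieces involving coordinate $j$ are $O(c^2)$. So $\min\{R,7c\}$ is constant on the segment. Only $\lambda_0$ and $\Theta$ can vary in (7), and they vary by $O(|\lambda_j|)$.

**Property (4): derivative estimates.** Put $\rho=R(\mu)$, so that $|R(\lambda)-\rho|\le2\eta$. A dot denotes the directional derivative at $\lambda$ along $w$. Since $\mu_0+c^2\le1-\rho$,
$$p=e_0\quad\Longrightarrow\quad w_0\ge\rho.\tag{8}$$

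Suppose $\rho\le6c$, and put $\theta=\Theta(\mu)$. Then $\Theta(\lambda)=\theta+O(\eta)$. For some index $k$ that is leading at $\lambda$,
$$\dot\Theta=\frac{\Xi(w)}{P(\lambda)+Q(\lambda)},\qquad\text{where }\Xi=(1-u)Q-uP\text{ and }u=u(\lambda).$$
The linear form $\Xi$ vanishes at $\lambda$, so $\Xi(w)=\Xi(p)+O(\eta)$. Its values at $e_{k-1},e_k,e_{k+1},e_{k+2}$ are $u-1,\,-u,\,1-u,\,u$. It vanishes at the other basis vectors. In particular, $\Xi(e_0)\le2\eta$.

Let $\Gamma:[0,T]\to\mathcal S$ be the piecewise linear path with $\Gamma(j)=e_j$. For $t\in[k,k+1]$ we have $\Xi(\Gamma(t))=t-\Theta(\lambda)$. For any other $t$ within $2c^2$ of $\Theta(\lambda)$, the same identity holds with error $O(c^4)$.

We use three kinds of target $p$.

**(A)** If $p=\Gamma(\theta\pm c^2)$, then $\dot\Theta=\pm c^2(1+O(c))$ and $\dot R\le-R+O(c^2)$.

The first claim follows from the formulas above. For the second, consider a largest piece at $\lambda$. If it is $s_i$, then $\Theta(\lambda)$ is within $2\eta$ of $[i,i+1]$. If it is $\lambda_i+c^2$, then $\lambda_{i\pm1}\in[-\eta,c^2]$, so $\Theta(\lambda)=i+O(c^2)$. In either case, the linear part of the piece is $1-O(c^2)$ at $p$ and at most $1-R$ at $\lambda$.

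**(B)** If $\theta<1/3$ and $p=e_0$, then $\dot R\le-R+O(c^2)$ and $|\dot\Theta|\le0.4$. Moreover, $\dot\Theta<0$ if $\Theta(\lambda)\ge1/4$.

Indeed, here $k=0$, every largest piece is $s_0$ or $\lambda_0+c^2$, and $\Xi(e_0)=-\Theta(\lambda)$.

**(C)** If $\theta\ge1/5$ and $p=0.85e_0+0.05\,\Gamma(\theta-c^2)$, then $\dot\Theta<0$, $\dot R>0$ and $w_0\ge0.04$.

Indeed, $\Xi(p)\le-0.05c^2+O(c^3)$. The linear part of a largest piece is at most $0.9$ at $p$ and at least $1-8c$ at $\lambda$. Finally, $\mu_0\le0.8+O(c)$.

**Property (4): choice of target.** Note that $|w_0|\le2$ in all cases.

*Case 1: $\rho\le1.5c$.* Take $p=\Gamma(\theta+c^2)$, which is defined because $\mu_T\le1/2$. Near $\lambda$ we have $\omega_2=1$ and $\omega_1\ge0.4$. By (A), $\dot\omega_1\ge0$. Thus $\dot\phi\le2c^3+(1-1.6)\dot\Theta\le-c^4$.

*Case 2: $1.5c<\rho\le3c$.* Take $p=\Gamma(\theta-c^2)$ if $\theta\ge1/3$, and $p=e_0$ otherwise. Again $\omega_2=1$ near $\lambda$.

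If $R(\lambda)\le2c$, then (A) or (B) gives $\dot\omega_1\ge1$ and $|\dot\Theta|\le0.4$. Hence $\dot\phi\le2c^3+0.4+1.6-4(1-2\eta)\le-1$.

If $R(\lambda)>2c$, then $\omega_1$ vanishes near $\lambda$. For $\theta\ge1/3$, (A) gives $\dot\phi\le2c^3-c^2/2\le-c^4$. For $\theta<1/3$, (B) and (8) give $\dot\phi\le-c^3\rho\le-c^4$.

*Case 3: $3c<\rho\le6c$ and $\theta\ge1/5$.* Take the target in (C). The function $\omega_1$ vanishes near $\lambda$. Both factors of the middle term of (7) are nonnegative and have nonpositive derivative. So $\dot\phi\le-0.04c^3\le-c^4$.

*Case 4: all remaining $\mu$.* Here $\rho>3c$, and $\phi=-c^3\lambda_0$ near $\lambda$. Take $p=e_0$ and apply (8). ∎

### A.8 Proof of Lemma 6.3

We use Wells' extension theorem [27] (see also [28]). Let values $e(p)$ and vectors $v(p)$ be given on a closed subset of a Euclidean space. They extend to the values and gradients of a function with $K$-Lipschitz gradient if, for all $p,q$ in the set,
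$$e(q)\le e(p)+\tfrac12\langle v(p)+v(q),q-p\rangle+\tfrac K4\|p-q\|^2-\tfrac1{4K}\|v(p)-v(q)\|^2.$$

By scaling, assume $\kappa=1$. Prescribe $e=0$ on $\{t=0\}\cup\{|t|\ge|H(x)|\}$. Prescribe $v=(0,H(x))$ on the first set and $v=0$ on the second. These agree on the intersection.

If $p=(x,0)$ and $q=(x',t')$ lies in the second set, then $|H(x)|\le|t'|+\|x-x'\|\le\sqrt2\|p-q\|$. It follows that all pairs satisfy
$$\|v(p)-v(q)\|\le\sqrt2\,\|p-q\|,\qquad|\langle v(p)+v(q),q-p\rangle|\le\sqrt2\,\|p-q\|^2.$$
The condition holds with $K=4$, because $1-\sqrt2/2-1/8>0$.

Every point $(x,t)$ is within $|H(x)|$ of the second set, where the gradient vanishes. This gives $\|\nabla E(x,t)\|\le4|H(x)|$. ∎

### A.9 Proof of Theorem 6.1

**The polytope.** Take $c$ and $\eta$ from Lemma 6.2. For a small absolute constant $c_2$, set
$$\eta_0=\frac\eta{10},\quad\chi_0=\frac2{\eta_0},\quad\varrho=\frac\delta{\eta_0}\le\frac12,\quad T=\Big\lfloor\frac{c_2}\epsilon\Big\rfloor,\quad\mathcal M=\Big\lceil\Big(\frac{n\sigma_g}{\delta\epsilon}\Big)^5\Big\rceil.$$
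Apply Lemma 6.1. For suitable $C_0$ and $c_0$ we have $T\ge2$, $\tau\le\eta$ and $\tau=\Theta(\mathcal L/n)$. Define
$$X=\varrho\operatorname{conv}\{0,a_1,\dots,a_{\mathcal M}\},\qquad X'=X+\delta\operatorname{conv}\{\pm a_1,\dots,\pm a_{\mathcal M}\}.$$
Then $\operatorname{diam}X\le\chi_0\delta$, $X\subset\operatorname{int}X'$ and $X'/\varrho\subset Z$.

**The instances.** An instance is specified by distinct indices $i_0,\dots,i_T$. For $x\in\mathbb R^n$, put
$$\lambda_j(x)=\ell_{i_j}(\Pi_{X'}x/\varrho),\qquad F_j(x)=8c^{-4}\epsilon\varrho\,\psi_j(\lambda(x)).$$
Lemma 6.1(2) shows that $\lambda(x)\in\mathcal D$. For small $c_2$, each $F_j$ is $1/160$-Lipschitz, and so is $\sum_jF_j$. The sum vanishes at $0$ and $X'$ lies in the unit ball, so $|\sum_jF_j|<1$.

Let $E_j$ be given by Lemma 6.3 for $F_j$, with the choice depending only on $i_0,\dots,i_j$. Write $E^{[k]}=\sum_{j\le k}E_j$. At each point, at most ten of the gradients $\nabla E_j$ are nonzero. Comparing two points involves at most twenty, so $\nabla E^{[k]}$ is Lipschitz with constant $20\cdot4/160=1/2$. Define
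$$g_k(x,y)=\max_{t\in\mathbb R}\big\{E^{[k]}(x,t)-t^2/2-ty\big\}\qquad(k\ge-1),$$
and let $g=g_T$. For $k>T$ we set $g_k=g$.

The maximand is strongly concave. Its maximizer $t^*$ solves $y=\partial_tE^{[k]}(x,t^*)-t^*$, and
$$\nabla g_k(x,y)=\big(\nabla_xE^{[k]}(x,t^*),\,-t^*\big).$$
Between two points $(x,y)$ and $(x',y')$, the maximizer changes by at most $\|x-x'\|+2|y-y'|$. Hence the gradient changes by at most $2\|x-x'\|+3|y-y'|$, so it is $4$-Lipschitz.

The map $t\mapsto\partial_tE^{[k]}(x,t)-t$ has slopes in $[-3/2,-1/2]$. So $g_k(x,\cdot)$ is $2/3$-strongly convex. For $g$, we have $t^*=0$ exactly when $y=\sum_jF_j(x)$, and there $\nabla g=0$. In particular, $\|\nabla g\|\le6$ for $|y|\le1$.

Take $f(x,y)=y$. The lower-level constraints are $|y|\le1$ and the facet inequalities of $X'$ in $x$, scaled so that $\|\mathbf A\|,\|\mathbf B\|\le1$. They are the same for all instances. None is active at the solution when $x\in X$, so LICQ holds. The domain of $F$ is $X'$, and there
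$$F(x)=y^*(x)=8c^{-4}\epsilon\varrho\,\phi(\lambda(x)).$$

**No stationary point before the last link.** We claim that for $\hat x\in X$,
$$|\lambda_T(\hat x)|\le\tau\quad\Longrightarrow\quad\overline{\operatorname{res}}_\delta(\hat x)\ge4\epsilon.\tag{9}$$

Let $x\in X$ be within $\delta$ of $\hat x$. Write $x=\varrho A\bar\mu$ with $\bar\mu\ge0$ and $\|\bar\mu\|_1\le1$, and put $\mu_j=\bar\mu_{i_j}$. Lemma 6.1 gives $\mu_T\le\tau+4\eta_0\le1/2$. Take $p$ from Lemma 6.2(4), and set
$$v=\sum_jp_ja_{i_j}-A\bar\mu.$$
Then $\|v\|\le2$ and $x+\varrho v\in X$.

Let $z\in\operatorname{int}X'$ be within $2\delta$ of $x$. Lemma 6.1 gives
$$\|\lambda(z)-\mu\|_\infty\le6\eta_0<\eta,\qquad\|\varrho\,\lambda'(z;v)-(p-\mu)\|_\infty\le4\eta_0.$$
By the chain rule for Lipschitz, directionally differentiable maps, $F'(z;v)\le-8\epsilon$.

Hence $\langle\xi,v\rangle\le-8\epsilon$ for every $\xi\in\partial_\delta F(x)$, under either convention in the theorem. Also $\langle\nu,v\rangle\le0$ for $\nu\in\mathcal N_X(x)$. Therefore $\|\xi+\nu\|\ge4\epsilon$, which proves (9).

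**The oracle.** Fix $x$, and let $e=\sup_t\|\nabla E^{[T]}(x,t)-\nabla E^{[k]}(x,t)\|$. The maximizers defining $g$ and $g_k$ differ by at most $2e$, so their gradients differ by at most $4e$. By Lemma 6.3, for every $y$,
$$\|\nabla g(x,y)-\nabla g_k(x,y)\|\le16\sum_{j>k}|F_j(x)|.\tag{10}$$

Let $\operatorname{prog}(x)$ be the largest $j$ with $|\lambda_j(x)|>\tau$, or $-1$ if there is none. For $k=\operatorname{prog}(x)$, Lemma 6.2(2)–(3) and (10) give
$$\nabla g(x,y)=\nabla g_{k+2}(x,y),\qquad\|\nabla g(x,y)-\nabla g_k(x,y)\|\le C_3\,\epsilon\delta\tau$$
for an absolute constant $C_3$.

Put $p_0=(C_3\epsilon\delta\tau/\sigma_g)^2$, which is at most $1/16$ for small $c_0$. At a query $(x,y)$, the oracle draws $\zeta\sim\operatorname{Bernoulli}(p_0)$ and returns
$$\nabla g_k(x,y)+\frac\zeta{p_0}\big(\nabla g_{k+2}(x,y)-\nabla g_k(x,y)\big),\qquad k=\operatorname{prog}(x).\tag{11}$$
This estimate is unbiased, with variance at most $\sigma_g^2$. Queries to $f$ carry no information.

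**Progress is slow.** Choose the distinct indices uniformly at random, and let $N=\lfloor T/(16p_0)\rfloor$. Consider an algorithm that makes $N$ queries, at upper-level points $x_1,\dots,x_N$, and outputs $x_{N+1}\in X$. Put $k_t=2(\zeta_1+\dots+\zeta_t)-1$, with $k_0=-1$.

Define an auxiliary run with the same random seed and the same $\zeta_t$. At call $t$ it uses (11), but computes $\operatorname{prog}$ from the coordinates $j\le k_{t-1}$ only. Condition on the seed and on all the $\zeta_t$. By induction, the auxiliary point $x_t$ depends only on the indices $i_j$ with $j\le k_{t-1}$.

Given those indices, each later index is uniform on at least $\mathcal M-T$ values. By Lemma 6.1(3) and a union bound, in the auxiliary run
$$\mathbb P\big(\operatorname{prog}(x_t)>k_{t-1}\text{ for some }t\le N+1\big)\le\frac{(N+1)(T+1)\,n}{\mathcal M-T}\le\frac18.$$
The last inequality holds for small $c_0$, because the numerator is $O(n^3\sigma_g^2\delta^{-2}\epsilon^{-4})$. Outside this event, the auxiliary run and the true run coincide.

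Markov's inequality gives $\mathbb P(k_N\ge T)\le2Np_0/T\le1/8$. So with probability at least $3/4$, the output satisfies $|\lambda_T|\le\tau$.

Now suppose an algorithm makes at most $N/4$ calls in expectation on every instance. It stops within $N$ calls with probability at least $3/4$. Apply the preceding argument to its truncation, padded to $N$ calls. By (9), the algorithm's output has $\overline{\operatorname{res}}_\delta\ge4\epsilon$ with probability at least $1/2$. So $\mathbb E\,\overline{\operatorname{res}}_\delta(x_{\rm out})\ge2\epsilon$ on some instance.

A successful algorithm therefore needs, on some instance, more than
$$\frac N4=\Omega\Big(\frac{T\sigma_g^2}{\epsilon^2\delta^2\tau^2}\Big)=\Omega\Big(\frac{n^2\sigma_g^2}{\delta^2\epsilon^3\mathcal L^2}\Big)$$
calls in expectation. ∎
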